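# The Sensitivity of an Optimization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sensitivity sampling, introduced by Raj, Musco and Mackey, minimizes a sum of $n$ losses by drawing a new importance sample around each of $T$ proximal iterates. We ask how different these sampling distributions can be. The relevant quantity is the total sensitivity of the set of iterates, which is trivially at most $N=\min(n,T+1)$.

We determine its worst case up to constant factors. For arbitrary nonnegative convex losses on $\mathbb R^d$ and arbitrary step sizes, it is $\Theta(dL\log(N/dL))$, where $L$ is one plus the logarithm of the factor by which the objective falls. No smoothness, regularization or data assumption is needed. For a class of curved losses that includes the square and exponential losses, it is $\Theta(L\log^2(N/L))$, independent of the dimension. The upper bounds extend to inexact proximal steps, gradient descent and AdaBoost. As an application, we run local sensitivity sampling from one persistent sample.

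## 1 Introduction

We study how the importance of the terms of a finite sum changes while the sum is being minimized.

**Definition 1 (Convex Finite Sum).** Let $f_1,\dots,f_n:\mathbb R^d\to[0,\infty)$ be convex, and let $\gamma:\mathbb R^d\to[0,\infty]$ be closed, proper and convex. Set
$$F(x)=\sum_{i=1}^n f_i(x)+\gamma(x).$$
Where $0<F(x)<\infty$, the *share* of term $i$ is $q_i(x)=f_i(x)/F(x)$.

Factors such as $1/n$ are absorbed into the $f_i$, and constraints into $\gamma$. We write $B(r,y)$ for the closed Euclidean ball of radius $r$ around $y$, and $C,c$ for positive absolute constants.

### 1.1 Global and Local Sensitivity

**Definition 2 (Sensitivity [Langberg and Schulman, 2010]).** The sensitivity of term $i$ on a set $\mathcal X$ is $\sigma_{F,\mathcal X}(i)=\sup_{x\in\mathcal X}q_i(x)$. The total sensitivity is $\mathcal G_{F,\mathcal X}=\sum_i\sigma_{F,\mathcal X}(i)$.

Equivalently, $\mathcal G_{F,\mathcal X}$ is the least $G$ for which a single probability vector $p$ satisfies $q_i(x)\le Gp_i$ for all $i$ and all $x\in\mathcal X$. It controls the size of an importance sample that approximates $F$ on $\mathcal X$ [Feldman and Langberg, 2011].

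Convexity alone does not make it small. Take $n\ge3$ equally spaced unit vectors $a_i\in\mathbb R^2$ and
$$\gamma=1,\qquad f_i(x)=M\big(a_i^\top x-r\cos(\pi/n)\big)_+ .\tag{1}$$
Only $f_i$ is nonzero at $ra_i$. So $\mathcal G_{F,B(r,0)}\to n$ as $M\to\infty$, however small $r$ is.

For sufficiently smooth losses, Raj et al. [2020] bound the sensitivities on a small ball. Their approximate proximal point method (APPM) samples by these *local* sensitivities, minimizes the sampled version of
$$F_{\lambda,y}(x)=F(x)+\lambda\|x-y\|_2^2$$
around the current iterate $y$, and then starts again with a new sample.

### 1.2 The Cost of Resampling

Over $T$ iterations, this scheme uses $T$ samples. That cost looks necessary. The iterates may travel far, each ball may have its own important points, and in (1) a tour of the circle makes every point important in turn.

An optimizer does not take arbitrary tours, however. How many data points can become important at some time during one run?

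### 1.3 Our Approach: Path Sensitivity

**Definition 3 (Path Sensitivity).** A path is a sequence $x_0,\dots,x_T$ with $0<F(x_t)<\infty$. Its sensitivity is
$$\mathcal G=\mathcal G_{F,\{x_0,\dots,x_T\}}=\sum_{i=1}^n\max_{0\le t\le T}q_i(x_t).$$

Clearly $\mathcal G\le N:=\min(n,T+1)$. For exact proximal point paths with arbitrary step sizes, put $L=1+\log(F(x_0)/F(x_T))$. We prove the following worst-case orders.

| Losses | Bound from global or pointwise sensitivities | Worst-case path sensitivity |
|---|---|---|
| Arbitrary convex ($d\ge11$, $N\ge CdL$) | $N$ | $\Theta\big(dL\log\frac N{dL}\big)$ |
| $\sqrt{f_i}$ convex ($d$ unrestricted, $N\ge CL$) | $N$ | $\Theta\big(L\log^2\frac NL\big)$ |
| Least squares ($d$ unrestricted, $N\ge CL$) | $\min(N,d+1)$ | $\Theta\big(L\log^2\frac NL\big)$ |

The reason is that $F$ is nearly affine along any stretch of a descent path on which it falls little. Linearization errors of convex functions are nonnegative and cannot cancel. So all the $f_i$ are nearly affine there too, and we can chain these approximations across scales.

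### 1.4 Related Work

Sensitivity bounds on all of $\mathbb R^d$ need structure. The total sensitivity of $\ell_p$ regression is $O_p(d^{\max(1,p/2)})$ [see Woodruff and Yasuda, 2023], and Jambulapati et al. [2024] sparsify generalized linear models under regularity and growth conditions. Unrestricted logistic regression has no small coresets [Huggins et al., 2016; Munteanu et al., 2018]. With regularization there are optimal dimension-free bounds, polynomial in the inverse regularization weight [Alishahi et al., 2026]. Those results cover every parameter vector. Ours cover only the vectors that are visited, but hold for all convex losses.

The closest works are Raj et al. [2020] and the sequential coresets of Huang et al. [2021]. Both build a new sample for each ball. Allen-Zhu et al. [2019] reuse individual gradients, assuming that they stay unchanged nearby. Coordinated sampling goes back to Brewer et al. [1972]. Cohen et al. [2013] measure its cost by the $\ell_1$ distances between consecutive sampling vectors, whereas we bound the coordinatewise maximum of those vectors. We know of no earlier bound on the sensitivity of a descent path.

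Several of our tools are classical. The dyadic decomposition and the Hilbert matrix example come from the Rademacher–Menshov theorem on orthogonal series [Kashin and Saakyan, 1989]. Theorem 10 is a nonlinear counterpart of that theorem. We also use maximum-volume bases, as in Auerbach's lemma and barycentric spanners [Awerbuch and Kleinberg, 2008], and convex interpolation [see Taylor et al., 2017].

### 1.5 Road Map

Section 2 shows that descent paths are nearly flat. Section 3 derives the upper bounds, and Section 4 shows that they are tight. Section 5 passes from iterates to balls and gives an algorithm. Proofs are in the appendix.

## 2 Descent Paths Are Nearly Flat

### 2.1 The Work of a Path

For $g\in\partial F(z)$, write $D_{z,g}(x)=F(x)-F(z)-\langle g,x-z\rangle$. The following notion lets us treat several algorithms together.

**Definition 4 (Work).** A path has *work at most $L$*, where $L\ge1$, if there are a norm $\|\cdot\|$, subgradients $g_t\in\partial F(z_t)$ at some points $z_t$, and numbers $\omega_t$ with $\sum_{t=1}^T\omega_t\le L$, such that for every $t\ge 1$
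$$\Big|\log\frac{F(x_{t-1})}{F(x_t)}\Big|\le\omega_t,\qquad D_{z_t,g_t}(x_t)+\|g_t\|_*\|x_t-x_{t-1}\|\le\omega_tF(x_{t-1}).$$

The definition involves only $F$ and places no condition on the individual losses. Our main example is APPM with the multiplicative oracle of Raj et al. [2020].

**Lemma 5.** *Let $\lambda_t>0$ and $\epsilon_t\ge0$ be arbitrary, and suppose that*
$$F_{\lambda_t,x_{t-1}}(x_t)\le(1+\epsilon_t)\min_xF_{\lambda_t,x_{t-1}}(x)\qquad(1\le t\le T).\tag{2}$$
*Then the path has work at most*
$$L=1+3\log\frac{F(x_0)}{F(x_T)}+4\sum_t\epsilon_t.\tag{3}$$

Some dependence of $\mathcal G$ on $\sum_t\epsilon_t$ is unavoidable. In (1), choose $M$ so that $f_i(ra_i)=\epsilon/2$ and take $\lambda_t$ small. An $\epsilon$-oracle may then return the points $ra_i$ one after another.

Appendix A also bounds the work of gradient descent with Armijo steps, and of AdaBoost with the best weak hypothesis, by $O(1+\log(F(x_0)/F(x_T)))$.

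### 2.2 Affine Models on Windows

**Definition 6 (Model and Defect).** A *model anchored at $z$* is a family $\ell_i(x)=f_i(z)+\langle h_i,x-z\rangle$ with $h_i\in\partial f_i(z)$. Thus $\ell_i\le f_i$. A *window* is a set of consecutive times. The *defect* of the model on a window $W$ is
$$\max_{t\in W}\frac1{F(x_t)}\sum_i\big(f_i(x_t)-\ell_i(x_t)\big).$$

**Lemma 7.** *In the setting of Definition 4, let $W=\{a,\dots,b\}$ and $h=\omega_{a+1}+\dots+\omega_b\le1$. Then some model has defect at most $4h$ on $W$.*

The anchor is the point $z_t$ whose subgradient is smallest.

## 3 Upper Bounds on Path Sensitivity

### 3.1 Arbitrary Convex Losses

**Theorem 8.** *For every convex finite sum, every path with work at most $L$ satisfies*
$$\mathcal G\le C\,dL\,\log\Big(2+\frac N{dL}\Big).$$

In particular, at most $O(\theta^{-1}dL\log(2n))$ terms ever have share $\theta$ or more, however long the algorithm runs. For the planar example (1), an exact proximal path has sensitivity $O(L\log n)$, although a ball has sensitivity nearly $n$.

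### 3.2 Curved Losses

The factor $d$ arises because a loss can change without incurring any linearization error. Many common losses cannot do this.

**Definition 9 (Curved Loss).** Let $\kappa\ge1$. The loss $f_i$ is *$\kappa$-curved with score $\phi_i$* if $0\le\phi_i\le f_i$ and
$$\big(\sqrt{\phi_i(x)}-\sqrt{\phi_i(z)}\big)^2\le\kappa\big(f_i(x)-f_i(z)-\langle h,x-z\rangle\big)$$
for all $x,z$ and $h\in\partial f_i(z)$. If $\phi_i=f_i$, we simply call it $\kappa$-curved.

**Theorem 10.** *If every $f_i$ is $\kappa$-curved with score $\phi_i$, then every path with work at most $L$ satisfies*
$$\sum_i\max_t\frac{\phi_i(x_t)}{F(x_t)}\le C\,\kappa L\,\log^2\Big(2+\frac NL\Big).$$

Appendix B verifies the following examples.

- If $\sqrt{f_i}$ is convex, then $f_i$ is $1$-curved. This covers the square, squared hinge and exponential losses, and $\ell_p$ losses with $p\ge2$.
- If $f_i^{1/p}$ is convex for some $1<p<2$, then $f_i$ is $\frac1{p-1}$-curved.
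- The logistic loss $\log(1+e^{a_i^\top x})$ is $1$-curved with score $1/(1+e^{-a_i^\top x})$. This score is the acceptance probability in local case-control sampling [Fithian and Hastie, 2014]. If $a_i^\top x_t\le B$ for all $i,t$, with $B\ge0$, then $\mathcal G\le C(2+B)L\log^2(2+N/L)$.

For AdaBoost, the shares $q_i(x_t)$ are the example weights. Here $F(x_0)=n$, and $F\ge1$ while a training error remains. Over all such rounds, the largest weights that the examples ever receive therefore sum to $O(\log^3 (2n))$, whatever the margin.

### 3.3 Exact Proximal Steps

For exact steps, the dependence on $N$ can be replaced by a doubly logarithmic dependence on the gradient reduction.

**Theorem 11.** *Suppose that (2) holds with all $\epsilon_t=0$, and let $L$ be given by (3). Put $g_t=2\lambda_t(x_{t-1}-x_t)\in\partial F(x_t)$, assume $g_T\ne0$, and set $\Gamma=\log(\|g_1\|_2/\|g_T\|_2)$. Then Theorems 8 and 10 hold with the logarithm replaced by $\log(2+\Gamma/L)$.*

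## 4 Matching Lower Bounds

Both upper bounds are tight for exact proximal paths and losses of linear predictors.

**Theorem 12.** *Let $d\ge11$, $L\ge1$ and $N\ge CdL$ be integers. There are at most $N$ losses $f_i(x)=(a_i^\top x)_+$ on $\mathbb R^d$, a polyhedral convex $\gamma\ge0$, and an exact proximal path of at most $N$ points, such that $F(x_0)/F(x_T)\le e^L$ and*
$$\mathcal G\ge c\,dL\log\frac N{dL}.$$

The logarithm is the difficult part, because every scale of the chaining must contribute while all scales share the same few dimensions. We use a self-similar family of nested balls in $\mathbb R^6$. Each loss is a cap supported on one ball, and it becomes a hinge after lifting to a paraboloid. The path is timed to cross the boundary of each cap so slowly that the linearization errors from all scales have a bounded sum.

**Theorem 13.** *Let $L\ge1$ and $N\ge4L$ be integers. There are a least squares problem with at most $N$ rows, a constant $\gamma$, and an exact proximal path of at most $N$ points, such that $F(x_0)/F(x_T)\le2^L$ and*
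$$\mathcal G\ge c\,L\log^2\frac NL.$$

In both constructions the gradient norms span many orders of magnitude. By Theorem 11, this is necessary.

## 5 Optimization via a Persistent Sample

### 5.1 From Iterates to Balls

Example (1) shows that passing to balls requires some regularity. Either of two standard conditions suffices.

**Corollary 14.** *Suppose that (2) holds with $\epsilon_t\le1$, and write $F_t=F_{\lambda_t,x_{t-1}}$.*

1. *If each $\log f_i$ is $1$-Lipschitz and $\|x_t-x_{t-1}\|_2\le r$, then*
$$\sum_i\max_t\sigma_{F_t,B(r,x_{t-1})}(i)\le2e^{2r}\mathcal G.$$
2. *If each $\nabla f_i$ is $\beta_i$-Lipschitz, then*
$$\sum_i\max_t\sigma_{F_t,\mathbb R^d}(i)\le4\mathcal G+\frac{6\sum_i\beta_i}{\min_t\lambda_t}.$$

So one set of sensitivity bounds serves all $T$ subproblems.

### 5.2 The Algorithm

These bounds are not known in advance, and a reused sample is correlated with the iterates. We handle both issues by coordinated sampling. Give each term an independent unit-rate Poisson counting process $Z_i$, drawn once, and define
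$$\widehat F_y(x)=\sum_i\frac{Z_i(mq_i(y))}{mq_i(y)}\,f_i(x)+\gamma(x).$$

> **Algorithm 1: APPM with a Persistent Sample**
>
> **Input:** $x_0$, $m$, $T$. For $t=1,\dots,T$, with $y=x_{t-1}$:
>
> 1. Using only the past iterates, choose $g\in\partial F(y)$ and $\lambda_t>0$ with $\lambda_t\ge\|g\|_2/2$.
> 2. Load each term with $Z_i(mq_i(y))>0$ that is not already loaded.
> 3. Set $x_t=\arg\min_{x\in B(1,y)}\widehat F_y(x)+\lambda_t\|x-y\|_2^2$.

**Theorem 15.** *Suppose that $\log F$ and all $\log f_i$ are $1$-Lipschitz on $\mathbb R^d$. Let $\epsilon,\delta\in(0,1)$ and*
$$m\ge C\epsilon^{-2}\big(d\log(2T/\epsilon)+\log(2/\delta)\big).$$
*With probability at least $1-\delta$, every step of Algorithm 1 satisfies (2) with $\epsilon_t=\epsilon$, and at most $2m(\mathcal G+1)$ terms are ever loaded. Here $\mathcal G$ is the sensitivity of the realized path, so Lemma 5 and Theorems 8 and 10 apply to it.*

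After rescaling $x$ by a constant, the hypothesis holds for averaged logistic or exponential losses with data in the unit ball and a ridge weight of at most one.

For exponential losses and $\epsilon\le1/T$, the algorithm loads $O(mL\log^2(2T))$ terms, whereas fresh sampling draws $m$ in each of the $T$ steps. The shares must still be evaluated at every step. The saving is in the number of points stored by, or sent to, the solver.

## 6 Conclusion

Convexity gives no control over total sensitivity on a ball, but it gives nearly linear control along a descent path. Curvature then removes the dependence on dimension. We have determined both worst cases up to constants and used the upper bounds to reuse one sample across iterations.

Our results are theoretical, and we have not tested the algorithm empirically. We have not bounded the work of accelerated or stochastic gradient methods, and their path sensitivity remains open. We also do not know the least dimension in which the logarithm in Theorem 8 is needed.

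# Appendix

## A Descent Paths Are Nearly Flat

**Proof of Lemma 5.** Fix $t$, drop it from $\lambda_t$ and $\epsilon_t$, and put $y=x_{t-1}$. Let $z$ minimize $F_{\lambda,y}$, with value $V$. Then $0<V\le F(y)$ and $g=2\lambda(y-z)\in\partial F(z)$. Expanding the square gives
$$F_{\lambda,y}(x)-V=D_{z,g}(x)+\lambda\|x-z\|_2^2.$$
Put $u=\|y-z\|_2$, $v=\|x_t-z\|_2$ and $a=\log(F(y)/V)\ge0$. Taking $x=y$ and $x=x_t$ yields
$$\lambda u^2\le F(y)-V\le aF(y),\qquad D_{z,g}(x_t)+\lambda v^2\le\epsilon F(y).$$
Also $\|g\|_2\|x_t-y\|_2\le2\lambda u(u+v)\le3\lambda u^2+\lambda v^2$. Hence
$$D_{z,g}(x_t)+\|g\|_2\|x_t-y\|_2\le(3a+\epsilon)F(y).$$
Let $b=\log(F(y)/F(x_t))$. By (2), $b\ge a-\epsilon\ge-\epsilon$. So $\omega_t=3b+4\epsilon$ is at least both $3a+\epsilon$ and $|b|$. Summing over $t$ gives (3). ∎

**Other descent methods.** Suppose that $g_t\in\partial F(x_{t-1})$ and $F(x_t)\le F(x_{t-1})$. Then $D_{x_{t-1},g_t}(x_t)\le\|g_t\|_*\|x_t-x_{t-1}\|$. So we may take $\omega_t=2A\log(F(x_{t-1})/F(x_t))$ whenever, for some $A\ge1$,
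$$\|g_t\|_*\|x_t-x_{t-1}\|\le A\,F(x_{t-1})\log\frac{F(x_{t-1})}{F(x_t)}.\tag{4}$$
This follows from the strong descent inequality $\|g_t\|_*\|x_t-x_{t-1}\|\le A(F(x_{t-1})-F(x_t))$ of Absil et al. [2005]. Gradient descent with Armijo constant $1/A$ satisfies that inequality by definition.

AdaBoost with $\pm1$-valued hypotheses is coordinate descent on the exponential loss. Suppose it selects a hypothesis with the largest absolute edge $\theta<1$. Then
$$\|g_t\|_\infty=\theta F(x_{t-1}),\qquad\|x_t-x_{t-1}\|_1=\operatorname{artanh}\theta,\qquad F(x_t)=\sqrt{1-\theta^2}\,F(x_{t-1}).$$
Comparing power series gives $\theta\operatorname{artanh}\theta\le-\log(1-\theta^2)$, so (4) holds with $A=2$.

**Proof of Lemma 7.** If $a=b$, anchor the model at $x_a$. Otherwise choose $s\in\{a+1,\dots,b\}$ minimizing $\|g_s\|_*$.

The $f_i$ are finite everywhere, so the subdifferential sum rule splits $g_s$ into subgradients of the $f_i$ and of $\gamma$ at $z_s$. The linearization error of $\gamma$ is nonnegative. The resulting model therefore satisfies $\sum_i(f_i-\ell_i)\le D_{z_s,g_s}$.

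The values of $F$ on $W$ are within a factor $e^h$ of one another. For $t\in W$,
$$\begin{aligned}D_{z_s,g_s}(x_t)&=D_{z_s,g_s}(x_s)-\langle g_s,x_t-x_s\rangle+F(x_t)-F(x_s)\\&\le D_{z_s,g_s}(x_s)+\sum_{v=a+1}^b\|g_v\|_*\|x_v-x_{v-1}\|+(1-e^{-h})F(x_t)\\&\le(he^h+h)F(x_t)\le4hF(x_t).\qquad∎\end{aligned}$$

## B Upper Bounds on Path Sensitivity

Let $\Omega_t=\omega_1+\dots+\omega_t$, with $\Omega_0=0$. The *windows of level $j\ge0$* are the nonempty sets $\{t:\lfloor2^j\Omega_t\rfloor=k\}$. There are at most $2^{j+1}L$ of them, and each contains at most two windows of level $j+1$. Let $W_j(t)$ be the level-$j$ window containing $t$.

By Lemma 7, each level-$j$ window $W$ has a model $\ell^W$, anchored at some $z_W$, with defect $\delta_W\le4\cdot2^{-j}$. Consequently
$$\Delta_j:=\sum_{W\text{ of level }j}\delta_W\le8L.$$

We will use the following fact. If a nonnegative $n\times(T+1)$ matrix has column sums at most $\eta$, then its row maxima sum to at most $N\eta$.

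**Lemma 16.** *For affine functions $h_i$ on $\mathbb R^d$ and any window $W$,*
$$\sum_i\max_{t\in W}\frac{|h_i(x_t)|}{F(x_t)}\le(d+1)\max_{t\in W}\sum_i\frac{|h_i(x_t)|}{F(x_t)}.$$

**Proof.** Each ratio $h_i(x_t)/F(x_t)$ is a linear function of $v_t=(1,x_t)/F(x_t)$. Among the $v_t$ with $t\in W$, choose a basis $\{v_s:s\in S\}$ of their span with maximum volume. Then $|S|\le d+1$. By Cramer's rule, every $v_t$ has coefficients in $[-1,1]$ in this basis. Hence $|h_i(x_t)|/F(x_t)\le\sum_{s\in S}|h_i(x_s)|/F(x_s)$. Maximize over $t$ and sum over $i$. ∎

**Proof of Theorem 8.** For $J\ge1$, write at the point $x_t$
$$f_i=\ell_i^{W_0(t)}+\sum_{j=1}^J\big(\ell_i^{W_j(t)}-\ell_i^{W_{j-1}(t)}\big)+\big(f_i-\ell_i^{W_J(t)}\big).$$
For each term, we divide its absolute value by $F(x_t)$, maximize over $t$ and sum over $i$.

For a level-$0$ window $W$ and $t\in W$, we have $\sum_i|\ell_i^W(x_t)|\le(1+\delta_W)F(x_t)$. Apply Lemma 16 on each window and add. The first term contributes at most $(d+1)(2L+\Delta_0)$.

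Now let $W$ have level $j\ge1$ and parent $W'$. Comparing both models with $f_i$ gives
$$\sum_i|\ell_i^W(x_t)-\ell_i^{W'}(x_t)|\le(\delta_W+\delta_{W'})F(x_t)\qquad(t\in W).$$
By Lemma 16, the $j$th difference contributes at most $(d+1)(\Delta_j+2\Delta_{j-1})$.

The last term contributes at most $4N2^{-J}$, by the matrix fact above. Altogether,
$$\mathcal G\le(d+1)\Big(2L+3\sum_{j=0}^J\Delta_j\Big)+4N2^{-J}.\tag{5}$$
Take $J=\lceil\log_2(2+N/(dL))\rceil$. ∎

**Proof of Theorem 10.** Put $\psi(x)=(\sqrt{\phi_i(x)})_{i\le n}$. For $t\in W$,
$$\|\psi(x_t)\|_2^2\le F(x_t),\qquad\|\psi(x_t)-\psi(z_W)\|_2^2\le\kappa\delta_WF(x_t).\tag{6}$$
On $n\times(T+1)$ arrays, define the norm $\|A\|_\dagger^2=\sum_i\max_tA_{it}^2/F(x_t)$. We must bound this norm for the array with columns
$$\psi(x_t)=\psi(z_{W_0(t)})+\sum_{j=1}^J\big(\psi(z_{W_j(t)})-\psi(z_{W_{j-1}(t)})\big)+\big(\psi(x_t)-\psi(z_{W_J(t)})\big).$$

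Every term but the last is constant on each window of its level. On such a window, apply (6) at the time where $F(x_t)$ is smallest. Summing over windows, the squared norm of the first term is at most $4L+2\kappa\Delta_0$. That of the $j$th difference is at most $2\kappa(\Delta_j+2\Delta_{j-1})$. By the matrix fact, that of the last term is at most $4\kappa N2^{-J}$.

The triangle inequality gives
$$\Big(\sum_i\max_t\frac{\phi_i(x_t)}{F(x_t)}\Big)^{1/2}\le2\sqrt L+4\sqrt\kappa\sum_{j=0}^J\sqrt{\Delta_j}+2\sqrt{\kappa N2^{-J}}.\tag{7}$$
Take $J=\lceil\log_2(2+N/L)\rceil$. ∎

**The examples of Section 3.2.** Suppose that $f^{1/p}$ is convex, where $1<p\le2$, and let $u,v$ be its values at $x,z$. Then $f(z+s(x-z))\le(v+s(u-v))^p$ for $s\in[0,1]$. Letting $s\downarrow0$ gives $\langle h,x-z\rangle\le pv^{p-1}(u-v)$ for $h\in\partial f(z)$. The linearization error is therefore at least
$$u^p+(p-1)v^p-puv^{p-1}\ge(p-1)(u^{p/2}-v^{p/2})^2.$$
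The last step is the weighted AM–GM inequality $(2-p)u^p+2(p-1)(uv)^{p/2}\ge puv^{p-1}$.

For the logistic loss $f$, the score is $\phi=1-e^{-f}$, and $\phi\le f\le(1+f)\phi$. The linearization error is the Kullback–Leibler divergence between the Bernoulli laws with means $\phi(z)$ and $\phi(x)$. By the standard comparison with Hellinger distance, this is at least $(\sqrt{\phi(x)}-\sqrt{\phi(z)})^2$.

**Proof of Theorem 11.** Discard $x_0$, which contributes at most $1$ to either sum.

Monotonicity of $\partial F$ gives $\langle g_t-g_{t+1},g_{t+1}\rangle\ge0$, so $\|g_t\|_2$ is nonincreasing. Convexity gives
$$\|g_t\|_2\|x_t-x_{t-1}\|_2=\langle g_t,x_{t-1}-x_t\rangle\le F(x_{t-1})-F(x_t).$$
For a level-$j$ window $W=\{a,\dots,b\}$, put $\Gamma_W=\log(\|g_a\|_2/\|g_b\|_2)$. For $t\in W$,
$$D_{x_a,g_a}(x_t)\le F(x_t)-F(x_a)+\|g_a\|_2\sum_{v=a+1}^t\|x_v-x_{v-1}\|_2\le(e^{\Gamma_W}-1)\big(F(x_a)-F(x_t)\big).$$
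If $\Gamma_W\le1$, this is at most $(e-1)^2\Gamma_W2^{-j}F(x_t)$. In that case use the model obtained by splitting $g_a$. Otherwise use Lemma 7.

In both cases $\delta_W\le4\cdot2^{-j}\min(1,\Gamma_W)$. The $\Gamma_W$ of one level sum to at most $\Gamma$, so $\Delta_j\le\min(8L,4\Gamma2^{-j})$. Let $J\to\infty$ in (5) and (7). ∎

## C Matching Lower Bounds

We first show that any sufficiently flat sequence becomes a proximal path after adding one coordinate.

**Lemma 17.** *Let $f\ge0$ be convex on $\mathbb R^{d-1}$. Suppose that points $y_t$, subgradients $h_t\in\partial f(y_t)$ and values $\Phi_0>\dots>\Phi_T>0$ satisfy $f(y_t)\le\Phi_t$ and*
$$E(t,s):=f(y_t)-f(y_s)-\langle h_s,y_t-y_s\rangle\le\tfrac12(\Phi_t-\Phi_s)\qquad(t<s).$$
*Then there are reals $z_t$ and a polyhedral convex $\gamma\ge0$ such that $x_t=(y_t,z_t)$ is an exact proximal path of $F(y,z)=f(y)+\gamma(y,z)$, with $F(x_t)=\Phi_t$.*

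**Proof.** Put $z_t=R^t$ and $\eta=\frac14\min_t(\Phi_{t-1}-\Phi_t)$. Let $g_0=(0,-1)$. For $s\ge1$, let
$$\lambda_s=\frac{\eta}{2\|x_s-x_{s-1}\|_2^2},\qquad g_s=2\lambda_s(x_{s-1}-x_s).$$
As $R\to\infty$, the product $\langle g_s,x_t-x_s\rangle$ tends to $\eta$ if $t<s$ and to $-\infty$ if $t>s$. Define $E(t,s)$ by the same formula for all $t,s$. Then for large $R$,
$$E(t,s)+\langle g_s,x_t-x_s\rangle\le\Phi_t-\Phi_s\qquad\text{for all }t,s.\tag{8}$$
For $x=(y,z)$, set
$$A_s(x)=\Phi_s+\langle g_s,x-x_s\rangle-f(y_s)-\langle h_s,y-y_s\rangle,\qquad\gamma=\max(0,A_0,\dots,A_T).$$
Inequality (8) says that $A_s(x_t)\le A_t(x_t)=\Phi_t-f(y_t)$, and this value is nonnegative. So $A_t$ is active at $x_t$. Hence $F(x_t)=\Phi_t$ and $g_t\in\partial F(x_t)$. The latter is the optimality condition for $F_{\lambda_t,x_{t-1}}$ at $x_t$. ∎

**Lemma 18 (Nested Caps).** *There are absolute constants $K,C_0\ge1$ with the following property. For every $J\ge2$ there are an ordered set of $K^J$ leaves, a probability measure $\mu$ giving each leaf positive mass, and points $u_t\in\mathbb R^6$ indexed by the leaves. There is also a family of at most $K^J$ intervals $I$ of leaves, with functions $\chi_I\le1$ that are affine in $(u,\|u\|_2^2)$, such that:*

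1. *$\chi_I(u_t)\ge0$ if $t\in I$, and $\chi_I(u_t)\le0$ otherwise.*
2. *$\sum_I\max_t\chi_I(u_t)\ge(J-1)/6$.*
3. *$\sum_{I\ni t}\chi_I(u_t)\le C_0\,\mu\{s:s>t\}$ for every $t$.*
4. *For $t<s$, the sum of $|\chi_I(u_t)|$ over the $I$ containing exactly one of $t,s$ is at most $C_0\,\mu(t,s]$.*

**Proof.** *The balls.* Let $\rho=2^{-11}$ and $M=2\rho^{-4}=(4\rho)^{-5}$. By a volume bound, the ball of radius $1/2$ in the five-dimensional space $e_1^\perp$ contains points $w_1,\dots,w_M$ at mutual distances at least $2\rho$. Take the ordered alphabet
$$\circ<P_1<Q_1<\dots<P_M<Q_M<\star$$
of size $K=2M+2$, with centers
$$c_\star=(1-\rho)e_1,\qquad c_\circ=-c_\star,\qquad c_{P_k}=w_k-\rho e_1,\qquad c_{Q_k}=w_k+\rho e_1.$$
The balls of radius $\rho$ around these centers lie in the unit ball and have disjoint interiors.

Give $\circ$ and $\star$ mass $\rho$ each. Call the other letters *ordinary*, and give each of them mass $\nu=(1-2\rho)/(2M)$. Note that $\sqrt\nu\le\rho^2/2$.

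For a letter $k$, let $S_k(u)=c_k+\rho u$. For a word $I=k_1\cdots k_j$, let $S_I$ be the composition $S_{k_1}\cdots S_{k_j}$. It maps the unit ball onto a ball $B_I$ with center $c_I$ and radius $\rho^{|I|}$. The *exit point* of $I$ is $b_I=S_I(e_1)\in\partial B_I$. By construction,
$$b_{I\star}=b_I,\qquad b_{IP_k}\in\partial B_{IQ_k}.$$
The leaves are the words of length $J$, in lexicographic order, with the product measure $\mu$ and with $u_t=b_t$. We identify a word with the interval of leaves extending it.

*The caps.* Call $I$ *good* if $1\le|I|<J$, its last letter is some $Q_k$, and at least half the letters of every suffix are ordinary. Our family consists of the good words, with
$$\chi_I(u)=\mu(I)\big(1-\rho^{-2|I|}\|u-c_I\|_2^2\big).$$
Property 1 holds because balls of the same level have disjoint interiors.

A random suffix of length $m$ violates the last condition with probability at most $2^m(2\rho)^{m/2}=16^{-m}$. So the good words of each length have total mass at least $\frac12-\rho-\frac1{15}\ge\frac13$. A leaf $t\in IP_1$ has $\|u_t-c_I\|_2\le(\frac12+2\rho)\rho^{|I|}$, and hence $\chi_I(u_t)\ge\mu(I)/2$. This proves Property 2.

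*Approaching an exit point.* Fix a leaf $t$ and a word $A\ni t$. If $t=A\star^mk\cdots$ with $k\ne\star$, put $A^+=A\star^{m+1}$. The leaves of $A^+$ lie in $A$ and come after $t$. Both $u_t$ and $b_A$ lie in $B_{A\star^m}$, so
$$\mu(A)\rho^{-|A|}\|u_t-b_A\|_2\le2\mu(A)\rho^m=2\mu(A^+)/\rho.$$
If there is no such $k$, then $u_t=b_A$, and we put $A^+=\emptyset$.

Suppose that a good word $I$ has the same length and mass as $A$, and that $b_A\in\partial B_I$. Then $\chi_I(b_A)=0$ and $\|u_t-c_I\|_2\le3\rho^{|I|}$. Factoring a difference of squares gives
$$|\chi_I(u_t)|\le4\mu(I)\rho^{-|I|}\|u_t-b_A\|_2\le8\mu(A^+)/\rho.\tag{9}$$

*Caps containing $t$.* Apply (9) with $A=I$. Good words do not end in $\star$. So the nonempty sets $I^+$, for distinct good $I\ni t$, branch off from $t$ at different positions and are disjoint. This proves Property 3 with constant $8/\rho$.

If moreover $s>t$ and $s\notin I$, then $I^+\subseteq(t,s]$. These caps therefore contribute at most $8\rho^{-1}\mu(t,s]$ to Property 4.

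*Caps containing $s$ but not $t$.* Let $U$ be the longest common prefix of $t$ and $s$. Write $s=Uk_1k_2\cdots$ and $I_m=Uk_1\cdots k_m$. Since $u_t,c_{I_m}\in B_U$,
$$|\chi_{I_m}(u_t)|\le4\rho^{-2m}\mu(I_m).\tag{10}$$

Suppose that $I_1$ is good, so that $I_1=UQ_k$ for some $k$. If $t\in UP_k$, apply (9) with $A=UP_k$, noting that $A^+\subseteq(t,s]$. Otherwise $UP_k\subseteq(t,s]$, so $\mu(I_1)\le\mu(t,s]$ and we apply (10). In either case $|\chi_{I_1}(u_t)|\le4\rho^{-2}\mu(t,s]$.

Suppose that $I_m$ is good and $m\ge2$. Let $l\in\{2,\dots,m\}$ be least with $k_l\ne\circ$. The interval $I_{l-1}\circ$ lies in $(t,s]$, so $\mu(I_{l-1})\le\mu(t,s]/\rho$. The suffix $k_2\cdots k_m$ has at least $(m-1)/2$ ordinary letters, all with index at least $l$. Therefore
$$\mu(I_m)\le\nu^{(m-1)/2}\mu(I_{l-1})\le(\rho^2/2)^{m-1}\rho^{-1}\mu(t,s].$$
By (10), $|\chi_{I_m}(u_t)|\le4\rho^{-3}2^{1-m}\mu(t,s]$. Adding all contributions proves Property 4 with $C_0=5\rho^{-3}$. ∎

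**Proof of Theorem 12.** Let $b=\lfloor(d-1)/10\rfloor$, leaving any spare coordinates unused. Let $J$ be largest with $bLK^J\le N$. For large enough $C$, we have $J\ge2$. We repeat Lemma 18 over $L$ phases and $b$ blocks of coordinates.

*Phases.* Let $\Lambda\ge2$. For a phase $p\in[L]$ and a leaf $t$, put
$$v_{p,t}=\big(1,\ \Lambda^p,\ \Lambda^pu_t,\ \Lambda^p\|u_t\|_2^2,\ \Lambda^{2p}\big)\in\mathbb R^{10}.$$
For each $r\in[L]$ and each $I$, there is a linear functional $\chi_{r,I}$ with
$$\chi_{r,I}(v_{p,t})=\alpha\chi_I(u_t)-\frac4\Lambda(\alpha-1)^2,\qquad\alpha=\Lambda^{p-r}.$$
If $p=r$, this equals $\chi_I(u_t)$. If $p\ne r$, then $(\alpha-1)^2/\alpha\ge\Lambda/4$, so it is nonpositive. If $p<r$, it also tends to $0$ as $\Lambda\to\infty$.

*Blocks.* For $y=(y^{(1)},\dots,y^{(b)})\in(\mathbb R^{10})^b$, take the losses
$$f_{r,I,k}(y)=c_1\big(\chi_{r,I}(y^{(k)})\big)_+,\qquad c_1=\frac1{16C_0},$$
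and let $f$ be their sum. Index time by triples $\theta=(p,t,k)$ in lexicographic order. There are at most $N$ losses and at most $N$ times.

Give $\theta=(p,t,k)$ the duration $2^{-k}\mu(t)$. Let $\Phi_\theta=e^{-\tau_\theta}$, where $\tau_\theta$ is the total duration up to and including $\theta$. These values decrease strictly and lie in $[e^{-L},1]$. Let $y_\theta$ equal $\Phi_\theta v_{p,t}$ in block $k$ and zero in the other blocks. By Properties 1 and 3, $f(y_\theta)\le\Phi_\theta$.

*Flatness.* At $\theta'=(r,s,k')$, let $h_{\theta'}$ be the gradient of the linear function
$$y\mapsto c_1\sum_{k=1}^b\sum_{I\ni s}\chi_{r,I}(y^{(k)}).$$
This function is at most $f$ everywhere and equals $f$ at $y_{\theta'}$, so $h_{\theta'}\in\partial f(y_{\theta'})$.

Let $\theta=(p,t,k)<\theta'$. Let $w$ be the total $\mu$-mass of the phase–leaf pairs after $(p,t)$, up to and including $(r,s)$.

- If $p=r$ and $t=s$, then $E(\theta,\theta')=0$.
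- If $p=r$ and $t<s$, then $E(\theta,\theta')/(c_1\Phi_\theta)$ is the sum in Property 4.
- If $p<r$, this ratio is the sum in Property 3, plus terms from phase $r$ that vanish as $\Lambda\to\infty$. Here $w>0$.

For large $\Lambda$, all three cases give
$$E(\theta,\theta')\le2C_0c_1\Phi_\theta\min(1,w)=\tfrac18\Phi_\theta\min(1,w).$$
On the other hand, $\tau_{\theta'}-\tau_\theta\ge w/2$, so $\Phi_\theta-\Phi_{\theta'}\ge\frac14\Phi_\theta\min(1,w)$.

Lemma 17 now provides an exact proximal path with objective values $\Phi_\theta$. By Property 2,
$$\mathcal G\ge c_1bL(J-1)/6\ge c\,dL\log\frac N{dL}.\qquad∎$$

**Proof of Theorem 13.** Let $M=\lfloor N/(2L)\rfloor\ge2$ and $T=LM$. Define the $M\times M$ matrix
$$H_{is}=\frac1{\pi(s-i+1/2)}.$$
It is a section of a Toeplitz operator whose entries are the Fourier coefficients of $\sqrt{-1}\,e^{-\sqrt{-1}\,\theta/2}$ on $(0,2\pi)$. This function has modulus one, so $\|H\|\le1$. Stacking $H$ above $(I-H^\top H)^{1/2}$ gives $M$ orthonormal columns in $\mathbb R^{2M}$.

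Place $L$ copies on disjoint coordinates, obtaining orthonormal vectors $v_1,\dots,v_T\in\mathbb R^{2T}$. For $s$ in copy $p\in[L]$, let $b_s=(2^pM)^{-1/2}$. For $\xi>0$ and $x\in\mathbb R^T$, set
$$F(x)=\Big\|\sum_s\big(b_s-\xi^sx^{(s)}\big)v_s\Big\|_2^2+2^{-L}.$$
The losses are the $2T$ squared coordinates of the residual, and $\gamma=2^{-L}$. Start from $x_0=0$. Then $F(x_0)=1$, and $F\ge2^{-L}$ everywhere.

Take $\lambda_t=\xi^{2t+1}$. Step $t$ multiplies $b_s-\xi^sx^{(s)}$ by $\lambda_t/(\lambda_t+\xi^{2s})$. As $\xi\to0$, this factor tends to $0$ for $s\le t$ and to $1$ for $s>t$. So the residual at time $t$ tends to $\sum_{s>t}b_sv_s$.

Consider coordinate $i\le M$ of copy $p$ at time $t=(p-1)M+i-1$. In the limit, $F(x_t)\le2^{1-p}$, and the loss of this coordinate is
$$\frac1{2^pM}\Big(\sum_{s=i}^MH_{is}\Big)^2\ge\frac{\log^2(M-i+2)}{\pi^22^pM}.$$
Sum the corresponding shares over $i$ and $p$. For small $\xi$ we obtain $\mathcal G\ge cL\log^2M$, as required. ∎

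## D Optimization via a Persistent Sample

**Proof of Corollary 14.** By (2), every $x$ satisfies
$$F(x_t)+\lambda_t\|x_t-x_{t-1}\|_2^2\le2F_t(x).\tag{11}$$
For Part 1, combine (11) with $f_i(x)\le e^{2r}f_i(x_t)$, which holds on $B(r,x_{t-1})$.

For Part 2, nonnegativity and smoothness give $\|\nabla f_i\|_2^2\le2\beta_if_i$. Hence $f_i(x)\le2f_i(x_t)+\beta_i\|x-x_t\|_2^2$. By (11),
$$\|x-x_t\|_2^2\le2\|x-x_{t-1}\|_2^2+2\|x_t-x_{t-1}\|_2^2\le6F_t(x)/\lambda_t.$$
Thus $f_i(x)/F_t(x)\le4q_i(x_t)+6\beta_i/\lambda_t$. ∎

**Proof of Theorem 15.** *Accuracy.* We prove accuracy for all possible centers at once, so that the dependence of the iterates on the sample does not matter. Let $\mathcal P$ be the set of pairs $(y,x)$ with $\|y-x_0\|_2\le T$ and $\|x-y\|_2\le1$. Define
$$X(y,x)=\frac1m\sum_iZ_i(mq_i(y))\frac{f_i(x)}{f_i(y)},\qquad\bar X(y,x)=\frac{\sum_if_i(x)}{F(y)}\le e.$$
Then $\widehat F_y(x)-F(x)=F(y)\,(X-\bar X)(y,x)$.

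For $\xi\in(0,1)$, take a $\xi$-net of $\mathcal P$ in the norm $\max(\|y\|_2,\|x\|_2)$, of size at most $(CT/\xi)^{2d}$. For each net point $(y',x')$, put
$$X^\pm=\frac{e^{\pm2\xi}}m\sum_iZ_i\big(e^{\pm2\xi}mq_i(y')\big)\frac{f_i(x')}{f_i(y')}.$$
Let $(y,x)\in\mathcal P$ be within $\xi$ of this net point. The Lipschitz assumptions and the monotonicity of $Z_i$ give $X^-\le X(y,x)\le X^+$. They also show that $\mathbb EX^\pm$ is within a factor $e^{6\xi}$ of $\bar X(y,x)$.

Each $X^\pm$ is a compound Poisson variable whose jumps and variance are at most $C/m$. By Bernstein's inequality, it deviates from its mean by more than $\xi$ with probability at most $2e^{-cm\xi^2}$. Take $\xi$ to be a small constant multiple of $\epsilon$, and apply a union bound. With probability at least $1-\delta/2$,
$$|\widehat F_y(x)-F(x)|\le\frac\epsilon{3e}F(y)\le\frac\epsilon3F(x)\qquad\text{for all }(y,x)\in\mathcal P.$$

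Let $z$ minimize $F_{\lambda_t,y}$, where $y=x_{t-1}$. Monotonicity of $\partial F$ gives $\langle g-2\lambda_t(y-z),y-z\rangle\ge0$. So $\|y-z\|_2\le\|g\|_2/(2\lambda_t)\le1$. Hence $z$ is feasible in Step 3, and
$$F_{\lambda_t,y}(x_t)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,F_{\lambda_t,y}(z)\le(1+\epsilon)F_{\lambda_t,y}(z).$$

*Number of terms loaded.* Let $\pi_{i,t}=m\max_{s\le t}q_i(x_s)$ and $\pi_{i,-1}=0$. At stage $t$, reveal each $Z_i$ on $[0,\pi_{i,t}]$. The iterate $x_t$, and therefore each $\pi_{i,t}$, is determined by what was revealed at earlier stages. By the strong Markov property, the number of new arrivals at stage $t$ is conditionally Poisson with mean $\sum_i(\pi_{i,t}-\pi_{i,t-1})$.

Put $Y=\sum_iZ_i(\pi_{i,T-1})$ and $\Pi=\sum_i\pi_{i,T-1}\le m\mathcal G$. At most $Y$ terms are loaded. A Poisson variable $V$ with mean $a$ has $\mathbb E\,2^V=e^a$, so conditioning stage by stage gives $\mathbb E[2^Ye^{-\Pi}]=1$. By Markov's inequality, with probability at least $1-\delta/2$,
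$$Y\le\frac{m\mathcal G+\log(2/\delta)}{\log2}\le2m(\mathcal G+1).\qquad∎$$
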